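\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}

\title{Nearly linear time solution of Toeplitz absolute value equations and complementarity problems with sectorial power-type symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods for Toeplitz absolute value equations (AVEs) cost only a few fast Fourier transforms per step, but their convergence bounds deteriorate when the problem is ill-conditioned. We bound the total work instead. Let $T$ be a real $d$-level Toeplitz matrix on a cubic grid with $N$ points, where $d$ is fixed. Suppose that its symbol lies in a fixed sector $|\arg z|\le\vartheta<\pi/2$ and is comparable in modulus to $\prod_s|\theta-\theta_s|^{\alpha_s}$, with finitely many fixed points $\theta_s$ and orders $\alpha_s>-d$. We prove that the AVE $(I+T)x-|x|=b$ and the linear complementarity problem with matrix $T$ can be solved to accuracy $\varepsilon$ by a randomized algorithm in an expected number $N\log^{O(1)}(N/\varepsilon)$ of real arithmetic operations. No symmetry, sparsity, M-matrix property or strict complementarity is required. In particular, the result covers finite difference obstacle problems for every positive power of the Laplacian in every fixed dimension, including the clamped plate. The proof replaces the energy by a quadratic form on a tree. This costs a polylogarithmic factor and preserves all componentwise convex constraints.
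\end{abstract}

\noindent\textbf{MSC.} 65H10, 65K15, 15B05, 90C33, 68Q25.

\section{Introduction}
This paper concerns the cost of solving the absolute value equation (AVE)
\begin{equation}
Ax-|x|=b,
\label{ave}
\end{equation}
where $A$ is a real, possibly nonsymmetric, Toeplitz or multilevel Toeplitz matrix and $|x|$ is taken componentwise. We treat it together with the linear complementarity problem (LCP)
\begin{equation}
x\ge0,\qquad Mx-b\ge0,\qquad x^T(Mx-b)=0.
\label{lcp}
\end{equation}
Both have the form
\begin{equation}
Mx+\beta(x)\ni b,
\label{inc}
\end{equation}
where $\beta$ acts on each component through a maximal monotone graph $\beta_j\subset\R\times\R$. For \eqref{ave} we take $M=A-I$ and $\beta_j(t)=t-|t|$, and for \eqref{lcp} we take the normal cone of $[0,\infty)$. The general theory of AVEs can be found in \cite{MM,HMH}.

Gu, Huang, Li, Wang and Li \cite{GHL} solved Toeplitz AVEs by iterations based on the circulant and skew-circulant splitting (CSCS), and Wu and Li \cite{WL} gave a related method for LCPs. Each step consists of a few fast Fourier transforms (FFTs). However, the contraction factor proved for the Picard-CSCS method is no smaller than $\|A^{-1}\|_2$. In the fractional diffusion example of \cite{GHL}, this number tends to $1$ as the time step tends to $0$, because the symbol of $A-I$ has a zero. For a linear system one would treat such a zero by preconditioning. For \eqref{inc} the preconditioner has to be inverted together with the nonlinearity, and the FFT does not do this. Newton's method leads to Toeplitz-plus-diagonal matrices, to which fast direct Toeplitz solvers do not apply, as \cite{GHL} points out.

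Strong complexity bounds are known in two situations. In the first, a maximum principle is available. Multilevel methods for second-order obstacle problems \cite{Kor} have global polylogarithmic convergence bounds in one and two dimensions \cite{Tai,Bad}. Chen, Peng and Wang \cite{CPW} solve the obstacle problem for any graph Laplacian in nearly linear time; see also \cite{Vla} for symmetric M-matrices. Proximal gradient steps extend their result to matrices that are spectrally equivalent to a sparse Laplacian. This does not reach the biharmonic operator, as Example 2 below shows.

In the second situation, the matrix has small separators. Dong, Lee and Ye \cite{DLY} solve linear programs of polylogarithmic treewidth in nearly linear time, which takes care of banded problems in one dimension. A planar grid with $N$ points has treewidth of order $N^{1/2}$. There the algorithm for separable linear programs in \cite{DGL} has a bound of order $N^{3/2}$, and so does a standard interior point method even if each Newton system is solved in linear time.

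We prove a nearly linear bound that needs neither property. Let $M$ be a real $d$-level Toeplitz matrix on a cubic grid with $N$ points, whose symbol satisfies
\begin{equation*}
\operatorname{Re}f\ge\gamma G,\qquad |f|\le\kappa\gamma G,\qquad
G(\theta)=\prod_{s=1}^J|\theta-\theta_s|^{\alpha_s},\quad\alpha_s>-d.
\end{equation*}
For fixed $d$, $\theta_s$ and $\alpha_s$, we solve \eqref{lcp}, and \eqref{ave} with $A=I+M$, with error at most $\varepsilon\|b\|_2/\gamma$ in an expected number
\begin{equation*}
\kappa^2N\log^{O(1)}(\kappa N/\varepsilon)
\end{equation*}
of real arithmetic operations (Corollary \ref{cor}). Zeros and poles may occur together, and the bound does not depend on the sign pattern or the contact set of the solution. Theorem \ref{main} gives the result for general $\beta$ and for non-Toeplitz matrices that obey the same energy bounds. To our knowledge, no nearly linear bound was known even for the obstacle problem of a clamped plate in two dimensions.

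The main step is Theorem \ref{model}. We distribute weighted copies of the grid points over the leaves of a tree with $O(N)$ nodes, and construct a quadratic form that couples each node only with its children. Copying a grid function to the leaves increases the energy by at most a polylogarithmic factor. The same is true of averaging the copies back to the grid. Both maps respect componentwise convex constraints, so corrections can be computed on the tree by the algorithm of \cite{DLY}.

Several ingredients are borrowed. Preconditioning through a larger space is the fictitious space method \cite{Nep}. Local polynomials and plane waves are glued as in the partition of unity method \cite{MB}, and the orthogonal decomposition on the tree follows Alpert's multiwavelets \cite{Alp}. Iterative refinement on tree-like preconditioners, with geometrically rounded scalar functions, is used for Laplacians in \cite{CPW}. The outer iteration is the classical one of \cite{LS}. The new part is the tree of overlapping weights and the two-sided energy estimate for it.

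Section \ref{sec2} collects the auxiliary results. Section \ref{sec3} constructs the tree and analyzes an inner and an outer iteration method. Section \ref{sec4} gives examples, and Section \ref{sec5} contains concluding remarks.

\section{Preliminaries}
\label{sec2}
We count exact real operations. Comparisons, elementary functions, evaluations of the weights $w_s$ below, and evaluations of the scalar resolvents $(I+\eta\beta_j)^{-1}$, $\eta>0$, have unit cost. We assume that $0\in\beta_j(0)$ for all $j$. This holds for \eqref{ave} and \eqref{lcp}, and in general it is achieved by translating $x$ and $b$. We write $\iota=\sqrt{-1}$.

For $\theta\in\mathbb{T}^d=(\R/2\pi\Z)^d$, let $|\theta|\in[0,\pi]$ be its distance from $0$ in the maximum norm. We fix $d$, distinct points $\theta_1,\dots,\theta_J\in\mathbb{T}^d$ and a number $a>0$, and put $m=\lceil(3a+1)/2\rceil$. The letter $C$ and the implied constants depend only on these data, and on $a_0$ where \eqref{integ} is assumed.

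\subsection{Preliminary results}
The following is the only algorithmic result that we quote.

\begin{proposition}[{\cite[Theorem 1.1]{DLY}}]
\label{dly}
Consider the linear program $\min\{c^Tv: Fv=e,\ v^-\le v\le v^+\}$ with $p$ variables, where $F$ has full row rank. Join two rows of $F$ if some column is nonzero in both, and suppose that a tree decomposition of this graph of width $\tau$ is given. Suppose that some feasible point has all its coordinates at distance at least $r$ from their bounds, and put $R=\|v^+-v^-\|_2$. For $0<\varepsilon\le1/2$, a randomized algorithm finds a feasible point whose value is within $\varepsilon\|c\|_2R$ of the minimum. Its expected cost is $p\tau^2\log(R/(\varepsilon r))$, up to polylogarithmic factors.
\end{proposition}

Convex functions will be brought into this form by a rough piecewise linear approximation.

\begin{lemma}
\label{pl}
Let $\psi:\R\to\R$ be convex, with $\psi(0)=0$ and with $\psi'$ Lipschitz with constant $1/\eta$. For $\delta>0$, cut $\R$ at the points $0,\pm\delta,\pm2\delta,\pm4\delta,\dots$. Let $\tilde\psi$ be the continuous function with $\tilde\psi(0)=0$ whose slope on each piece is the value of $\psi'$ at the endpoint farther from $0$. Then $\tilde\psi$ is convex and
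\begin{equation*}
\psi(t)\le\tilde\psi(t)\le\tfrac12\psi(2t)+\delta^2/\eta .
\end{equation*}
\end{lemma}
\begin{proof}
The slopes are nondecreasing, so $\tilde\psi$ is convex. For $t>\delta$ we have $\psi'(t)\le\tilde\psi'(t)\le\psi'(2t)$. For $0<t<\delta$ we have $\psi'(t)\le\tilde\psi'(t)\le\psi'(2t)+\delta/\eta$. Integration gives the result for $t\ge0$, and reflection gives it for $t\le0$.
\end{proof}

Next we recall discrete B-splines. For $h=2^l$, let $B_h:\Z\to\R$ be $h^{-m}$ times the convolution of $m+1$ copies of the indicator of $\{0,\dots,h-1\}$. Then $B_1$ is the unit mass at $0$. The function $B_h$ is supported on $[0,(m+1)(h-1)]$, takes values in $[0,1]$ and has sum $h$. The indicator of $\{0,\dots,2h-1\}$ is a sum of two translates of the indicator of $\{0,\dots,h-1\}$, so
\begin{equation}
B_{2h}(j)=\sum_{i=0}^{m+1}2^{-m}\binom{m+1}{i}B_h(j-hi).
\label{refine}
\end{equation}
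The coefficients with even $i$ sum to $1$, and so do those with odd $i$. Put $\nabla v(j)=v(j)-v(j-1)$. Applying $\nabla$ to $r$ factors of the convolution gives $|\nabla^rB_h|\le(2/h)^r$ for $r\le m$.

For $i,j\in\Z^d$ put $B_{l,i}(j)=\prod_{\nu=1}^dB_h(j_\nu-hi_\nu)$, and let $\nabla_\nu$ be the difference in direction $\nu$. Let $\mathcal P$ be the space of complex polynomials of degree less than $m$ in each variable, and write $\|p\|_{l,i}^2=\sum_jB_{l,i}(j)|p(j)|^2$.

\begin{lemma}
\label{spline}
For $p,q\in\mathcal P$ and $h=2^l$,
\begin{equation*}
\|\nabla_\nu^m(B_{l,i}\,p)\|_2\le Ch^{-m}\|p\|_{l,i},\qquad
\|\nabla_\nu^m(B_{l,i}\,p\bar q)\|_1\le Ch^{-m}\|p\|_{l,i}\|q\|_{l,i}.
\end{equation*}
\end{lemma}
\begin{proof}
It suffices to take $d=1$ and $i=0$. The general case follows by summing over the lines in direction $\nu$, using $B_h\le1$ and the Cauchy--Schwarz inequality. If $h<2m$, both bounds follow from $\|\nabla\|\le2$ and $B_h\le1$.

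Let $h\ge2m$ and $e=\lfloor h/(2m)\rfloor\ge h/(4m)$. The function $B_h\le1$ has sum $h$ and at most $(m+1)h$ nonzero values, so $B_h\ge1/(2m+2)$ at no fewer than $h/2$ points. Number the first $me$ of these points in increasing order and group them by their number modulo $e$. Each group has $m$ points, spaced at least $e$ apart. By Lagrange interpolation, the maximum of $|p|^2$ on $[-h,(m+1)h]$ is at most $C$ times the sum of $|p|^2$ over any one group. Averaging over the groups gives
\begin{equation*}
\max_{[-h,(m+1)h]}|p|\le Ch^{-1/2}\|p\|_{l,0}.
\end{equation*}
By Markov's inequality, each derivative of $p$ or of $p\bar q$ gains a factor $C/h$ on this interval. The Leibniz rule for differences now gives
\begin{equation*}
|\nabla^m(B_hp)|\le Ch^{-m-1/2}\|p\|_{l,0},\qquad
|\nabla^m(B_hp\bar q)|\le Ch^{-m-1}\|p\|_{l,0}\|q\|_{l,0}.
\end{equation*}
Both functions are supported on $[0,(m+1)h]$, and the lemma follows.
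\end{proof}

\subsection{Circulant energies and Toeplitz matrices}
Let $w_1,\dots,w_J:(0,\infty)\to(0,\infty)$ satisfy
\begin{equation}
w_s(1)=1,\qquad (t/t')^a\le w_s(t')/w_s(t)\le(t'/t)^a\quad\text{for }0<t\le t'.
\label{weights}
\end{equation}
Examples are $t^\alpha$ with $|\alpha|\le a$ and convex combinations of such powers. The weights may depend on the grid. Note that $1/w_s$ also satisfies \eqref{weights}.

Let $n=2^L\ge4$, $\G=(\Z/n\Z)^d$ and $N=n^d$. We identify functions on $\G$ with periodic functions on $\Z^d$. Write $u(j)=N^{-1/2}\sum_{\theta\in\Theta}\hat u(\theta)e^{\iota\theta\cdot j}$, where $\Theta=(2\pi/n)\G$, and define
\begin{equation}
g(\theta)=\prod_{s=1}^Jw_s\big(|\theta-\theta_s|+1/n\big),\qquad
\|u\|_g^2=\sum_{\theta\in\Theta}g(\theta)|\hat u(\theta)|^2.
\label{gdef}
\end{equation}
Let $H$ be the real symmetric multilevel circulant matrix with eigenvalues $(g(\theta)+g(-\theta))/2$. Then $u^THu=\|u\|_g^2$ for real $u$, and a product with $H$ costs $O(N\log N)$ operations. We fix $\Gamma=n^C$ such that the spectrum of $H$ lies in $[\Gamma^{-1},\Gamma]$. Vectors indexed by a subset of $\G$ are extended by zero.

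For $f\in L^1(\mathbb{T}^d)$ and a finite set $\Omega\subset\Z^d$, the Toeplitz matrix with symbol $f$ is
\begin{equation*}
T_\Omega(f)=(f_{j-k})_{j,k\in\Omega},\qquad f_k=\int f(\theta)e^{\iota k\cdot\theta}\,d\theta,
\end{equation*}
where $d\theta$ is normalized Lebesgue measure. We shall compare $f$ with $G(\theta)=\prod_sw_s(|\theta-\theta_s|)$. To make $G$ integrable we require, for a fixed $a_0\in[0,d)$, that
\begin{equation}
w_s(t)\le(t'/t)^{a_0}w_s(t')\quad\text{for }0<t\le t'.
\label{integ}
\end{equation}
For $w_s(t)=t^{\alpha_s}$ such an $a_0$ exists exactly when all $\alpha_s>-d$. The next lemma is a sampling estimate of Plancherel--P\'olya type.

\begin{lemma}
\label{toep}
Assume \eqref{weights} and \eqref{integ}, and let $\Omega\subset[-n/4,n/4]^d$. For $u$ supported on $\Omega$ put $U(\theta)=\sum_{j\in\Omega}u(j)e^{-\iota\theta\cdot j}$. Then
\begin{equation*}
C^{-1}\|u\|_g^2\le\int G|U|^2\,d\theta\le C\|u\|_g^2.
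\end{equation*}
\end{lemma}
\begin{proof}
Fix a smooth function $\sigma$ that is supported in $(-1/2,1/2)^d$ and equals $1$ on $[-1/4,1/4]^d$. Put $\Phi(\theta)=\sum_j\sigma(j/n)e^{-\iota\theta\cdot j}$. Summation by parts gives $|\Phi(\theta)|\le CN(1+n|\theta|)^{-aJ-d-1}$.

Let $\mu$ be either $d\theta$ or the uniform probability measure on $\Theta$. In both cases $U(\theta)=\int\Phi(\theta-\xi)U(\xi)\,d\mu(\xi)$, and $\int N(1+n|\theta-\xi|)^{-d-1}d\mu(\xi)\le C$ for all $\theta$. By \eqref{weights}, $g(\theta)\le(1+n|\theta-\xi|)^{aJ}g(\xi)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation*}
g(\theta)|U(\theta)|^2\le C\int N(1+n|\theta-\xi|)^{-d-1}g(\xi)|U(\xi)|^2\,d\mu(\xi).
\end{equation*}
Integrating against the other measure shows that $X=\int g|U|^2d\theta$ is comparable with $\|u\|_g^2$. The same inequality gives $g|U|^2\le CNX$ everywhere.

Let $Z$ be the set of points within distance $\rho/n$ of some $\theta_s$. For a small constant $\rho$ we have $\int_Zg|U|^2d\theta\le C\rho^dX\le X/2$. Outside $Z$ the functions $G$ and $g$ are comparable, which proves the lower bound. By \eqref{integ},
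\begin{equation*}
G(\theta)/g(\theta)\le C\max_s\big(1+(n|\theta-\theta_s|)^{-1}\big)^{a_0}.
\end{equation*}
Since $a_0<d$, it follows that $\int_ZG/g\,d\theta\le C/N$. Hence $\int_ZG|U|^2d\theta\le CX$, which proves the upper bound.
\end{proof}

\section{Two nested iteration methods}
\label{sec3}
We first construct a tree model of the energy $\|\cdot\|_g$. The inner iteration uses it to solve \eqref{inc} for $M=H$, and the outer iteration reduces the general problem to that case. Condition \eqref{integ} is not needed until Corollary \ref{cor}.

\subsection{A tree model of the circulant energy}
The tree has its root at level $L$ and its leaves at level $0$. A node $Q$ at level $l$ carries a box $I_Q\subset\Z^d$, positive coefficients $c_{Q,i}$ for $i\in I_Q$, and the weight
\begin{equation*}
\chi_Q=\sum_{i\in I_Q}c_{Q,i}B_{l,i}.
\end{equation*}
The root has $I_Q=\{0\}$ and $c_{Q,0}=1$.

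To form the children of $Q$, we use \eqref{refine} to expand $\chi_Q$ in the splines of level $l-1$. A side of $I_Q$ with $r$ points becomes a side with $2r+m$ points. If $l>1$, we cut each new side that has at least $mL$ points into intervals with between $mL$ and $2mL-1$ points, and leave shorter sides whole. If $l=1$, we cut every side into single points. Each of the resulting boxes, with the coefficients on it, is a child of $Q$.

Thus $\chi_Q$ is the sum of the weights of its children, and a node has at most $(5mL)^d$ children. A leaf $\lambda$ is a mass $c_\lambda>0$ at a point $j_\lambda\in\Z^d$. Different leaves may lie at the same point. For any function $F$, the sum of $c_\lambda F(j_\lambda)$ over the leaves below $Q$ equals $\sum_j\chi_Q(j)F(j)$.

\begin{lemma}
\label{tree}
The tree has $O(N)$ nodes and coefficients. For each $j\in\G$, the masses $c_\lambda$ with $j_\lambda\equiv j\pmod n$ sum to $1$. Moreover, for periodic $v$, $h=2^l$ and $r\ge1$,
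\begin{equation}
\sum_{Q\text{ at level }l}\ \sum_{i\in I_Q}c_{Q,i}\sum_{\|j-hi\|_\infty\le rh}|v(j)|^2\le(2r+1)^d\|v\|_2^2,
\label{overlap}
\end{equation}
where the norm on the right is taken over $\G$.
\end{lemma}
\begin{proof}
The boxes at level $l$ are the $d$-fold products of the intervals produced for $d=1$. Let $\sigma_l$ be the total length of these intervals. For $l\ge1$, either there is one interval or each has at least $mL$ points. Hence $\sigma_{l-1}\le2\sigma_l+m(1+\sigma_l/(mL))$, and so $\sigma_{l-1}+m\le(2+1/L)(\sigma_l+m)$. This gives $\sigma_l\le2(m+1)2^{L-l}$ and $\sum_l\sigma_l^d=O(N)$.

At level $l$, add up all $c_{Q,i}$ with $i$ in a given class modulo $n/2^l$. The sum is $1$ at the root. It remains $1$ after each refinement, because the even and the odd coefficients in \eqref{refine} each sum to $1$. The case $l=0$ is the second assertion. It also follows that, for $j$ in one period, the total coefficient of $|v(j)|^2$ on the left of \eqref{overlap} is the number of $i\in\Z^d$ with $\|j-hi\|_\infty\le rh$. This is at most $(2r+1)^d$.
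\end{proof}

Let $\mathcal X$ be the space of complex functions on the leaves, with inner product $\langle z,z'\rangle=\sum_\lambda c_\lambda z_\lambda\bar z'_\lambda$ and norm $\|\cdot\|$. The copying map $E$ and its adjoint are
\begin{equation*}
(Eu)_\lambda=u(j_\lambda),\qquad (E^*z)(j)=\sum_{j_\lambda\equiv j}c_\lambda z_\lambda .
\end{equation*}
By Lemma \ref{tree}, $E$ is an isometry, and $E^*$ takes a convex combination of the copies of each point.

Put $e_s(j)=e^{\iota\theta_s\cdot j}$. Let $V_{s,l}$ consist of those $z\in\mathcal X$ which, below each node $Q$ at level $l$, have the form $z_\lambda=e_s(j_\lambda)p_Q(j_\lambda)$ with $p_Q\in\mathcal P$. Then $\mathcal X=V_{s,0}\supset V_{s,1}\supset\dots\supset V_{s,L}$. Let $\Pi_{s,l}$ be the orthogonal projection onto $V_{s,l}$.

\begin{lemma}
\label{three}
Let $h=2^l$ with $0\le l\le L$, and let $\rho>0$.
\begin{itemize}
\item[(a)] If $\hat u$ is supported in $|\theta-\theta_s|\le\rho$, then $\|(I-\Pi_{s,l})Eu\|\le CL^{m+d/2}(h\rho)^m\|u\|_2$.
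\item[(b)] If $\hat u$ is supported in $|\theta-\theta_s|\ge\rho$, then $\|\Pi_{s,l}Eu\|\le C(h\rho)^{-m}\|u\|_2$.
\item[(c)] If $s\ne t$, then $\|\Pi_{s,l}\Pi_{t,l}\|\le Ch^{-m}$.
\end{itemize}
\end{lemma}
\begin{proof}
The operator $D_\nu u=e_s\nabla_\nu(\bar e_su)$ has constant coefficients, so it preserves periodicity. Its Fourier multiplier is $1-e^{\iota(\theta_s-\theta)_\nu}$. The modulus of this multiplier lies between $2/\pi$ and $1$ times the distance of $(\theta-\theta_s)_\nu$ from $2\pi\Z$.

(a) On an interval with $r$ points, the $\ell^2$ distance of a function $v$ from the polynomials of degree less than $m$ is at most $r^m\|\nabla^mv\|_2$. To see this, subtract the polynomial that interpolates $v$ at the first $m$ points, and recover the remainder by $m$ partial summations, each of norm at most $r$. On a box, the corresponding orthogonal projections in the $d$ directions commute. The squared distance from $\mathcal P$ is therefore at most the sum of the $d$ squared directional distances.

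The support $R_Q$ of $\chi_Q$ is a box with sides at most $3mLh$, and it contains $hi$ for every $i\in I_Q$. Also $\chi_Q\le\sum_ic_{Q,i}$. Taking $v=\bar e_su$, we obtain
\begin{equation*}
\|(I-\Pi_{s,l})Eu\|^2\le(3mLh)^{2m}\sum_{\nu}\sum_{Q,i}c_{Q,i}\sum_{j\in R_Q}|D_\nu^mu(j)|^2 .
\end{equation*}
Now apply \eqref{overlap} with $r=3mL$, and use $\|D_\nu^mu\|_2\le\rho^m\|u\|_2$.

(b) After splitting the support of $\hat u$ into $d$ parts, we may assume that there is one direction $\nu$ in which $(\theta-\theta_s)_\nu$ stays at distance at least $\rho$ from $2\pi\Z$. Then $u=(D_\nu^*)^mv$ with $v$ periodic and $\|v\|_2\le C\rho^{-m}\|u\|_2$. For $z\in V_{s,l}$, summation by parts on $\Z^d$ gives
\begin{equation*}
\langle z,Eu\rangle=\sum_{Q,i}c_{Q,i}\sum_je_s(j)\,\nabla_\nu^m(B_{l,i}\,p_Q)(j)\,\overline{v(j)}.
\end{equation*}
Only points with $\|j-hi\|_\infty\le(m+1)h$ contribute, and $\sum_{Q,i}c_{Q,i}\|p_Q\|_{l,i}^2=\|z\|^2$. Lemma \ref{spline}, the Cauchy--Schwarz inequality and \eqref{overlap} yield $|\langle z,Eu\rangle|\le Ch^{-m}\|z\|\|v\|_2$.

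(c) Put $\xi=\theta_s-\theta_t$ and choose $\nu$ with $e^{\iota\xi_\nu}\ne1$. Let $z\in V_{s,l}$ and $z'\in V_{t,l}$ have the polynomials $p_Q$ and $q_Q$. Then
\begin{equation*}
\langle z,z'\rangle=(1-e^{\iota\xi_\nu})^{-m}\sum_{Q,i}c_{Q,i}\sum_je^{\iota\xi\cdot j}\,\nabla_\nu^m(B_{l,i}\,p_Q\bar q_Q)(j).
\end{equation*}
The second bound in Lemma \ref{spline} gives $|\langle z,z'\rangle|\le Ch^{-m}\|z\|\|z'\|$.
\end{proof}

We now make these spaces orthogonal. Let $\Pi_l$ be the orthogonal projection onto $V_l=V_{1,l}+\dots+V_{J,l}$. Let $P_{s,l}$ be the projection onto $V_{1,l}+\dots+V_{s,l}$ minus the projection onto $V_{1,l}+\dots+V_{s-1,l}$. For fixed $l$, the $P_{s,l}$ are mutually orthogonal projections with sum $\Pi_l$.

The nonzero eigenvalues of $\Pi_{1,l}+\dots+\Pi_{s,l}$ are eigenvalues of the block Gram matrix of $V_{1,l},\dots,V_{s,l}$. This matrix has identity blocks on its diagonal, so by Lemma \ref{three}(c) its eigenvalues lie within $C2^{-ml}$ of $1$. The sum therefore differs from the projection onto its range by at most $C2^{-ml}$. Consequently
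\begin{equation}
\Big\|\Pi_l-\sum_s\Pi_{s,l}\Big\|\le C2^{-ml},\qquad\|P_{s,l}-\Pi_{s,l}\|\le C2^{-ml}.
\label{gs}
\end{equation}

All projections at level $L+1$ are taken to be zero. Put $\Delta_l=\Pi_l-\Pi_{l+1}$ and $\omega_{s,l}=w_s(2^{-l})$, and define
\begin{equation*}
q_\pm(z)=\sum_{l=0}^L\sum_{s=1}^J\omega_{s,l}^{\pm1}\,\|P_{s,l}\Delta_lz\|^2 .
\end{equation*}

\begin{proposition}
\label{energy}
There is $K_0=CL^{2m+d+1}$ such that, for all $u$ and $z$,
\begin{equation*}
q_+(Eu)\le K_0\|u\|_g^2,\qquad\|E^*z\|_g^2\le K_0\,q_+(z).
\end{equation*}
\end{proposition}
\begin{proof}
Assign each $\theta\in\Theta$ to a nearest point $\theta_s$ and to the largest $k\in\{0,\dots,L\}$ with $|\theta-\theta_s|\le\pi2^{-k}$. This divides $\Theta$ into sets $\Theta_{s,k}$. On $\Theta_{s,k}$ the points $\theta_t$ with $t\ne s$ are at distance at least $1/C$, and $g$ is comparable with $\omega_{s,k}$.

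Suppose first that $\hat u$ is supported in $\Theta_{s,k}$ and that $\|u\|_2=1$. We claim that
\begin{align}
\|\Delta_lEu\|&\le CL^{m+d/2}\,2^{-m|l-k|},\label{c1}\\
\|P_{t,l}\Delta_lEu\|&\le C2^{-ml}\qquad(t\ne s).\label{c2}
\end{align}
If $l<k$, then \eqref{c1} follows from Lemma \ref{three}(a) at level $l+1$, since $\Delta_l$ vanishes on $V_{s,l+1}$. If $l=k$, it is trivial. If $l>k$, then $k<L$, so every $\theta_t$ is at distance at least $\pi2^{-k-1}$ from $\Theta_{s,k}$. In this case $\|\Delta_lEu\|\le\|\Pi_lEu\|\le C2^{-m(l-k)}$ by \eqref{gs} and Lemma \ref{three}(b).

To prove \eqref{c2}, write $P_{t,l}\Delta_l=P_{t,l}-P_{t,l}\Pi_{l+1}$. By \eqref{gs}, this operator is within $C2^{-ml}$ of $\Pi_{t,l}-\sum_r\Pi_{t,l}\Pi_{r,l+1}$. The terms with $r\ne t$ have norm at most $C2^{-ml}$ by Lemma \ref{three}(c), because $V_{r,l+1}\subset V_{r,l}$. What remains is $\Pi_{t,l}-\Pi_{t,l+1}$, and Lemma \ref{three}(b) applies to it with $\rho=1/C$.

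By \eqref{weights}, $\omega_{s,l}\le2^{a|l-k|}\omega_{s,k}$. For $t\ne s$ put $\mu=\max\{l,|l-k|\}$. Then $\omega_{t,l}\le2^{a(l+k)}\omega_{s,k}\le2^{3a\mu}\omega_{s,k}$, while \eqref{c1} and \eqref{c2} give $\|P_{t,l}\Delta_lEu\|^2\le CL^{2m+d}2^{-2m\mu}$. Since $2m\ge3a+1$, we obtain for every $t$, including $t=s$,
\begin{equation*}
\omega_{t,l}\|P_{t,l}\Delta_lEu\|^2\le CL^{2m+d}\,2^{-|l-k|}\,\omega_{s,k}.
\end{equation*}
Summing over $t$ and $l$ gives $q_+(Eu)\le CL^{2m+d}\|u\|_g^2$. A general $u$ is a sum of at most $J(L+1)$ pieces of this kind with disjoint spectra. The triangle and Cauchy--Schwarz inequalities give the first assertion.

The spaces and projections do not depend on the weights. The same argument for $1/w_s$ therefore gives $q_-(Ev)\le K_0\|v\|_{1/g}^2$. Since $\langle z,z'\rangle=\sum_{l,s}\langle P_{s,l}\Delta_lz,P_{s,l}\Delta_lz'\rangle$, we have
\begin{equation*}
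|\langle z,Ev\rangle|^2\le q_+(z)\,q_-(Ev)\le K_0\,q_+(z)\|v\|_{1/g}^2 .
\end{equation*}
The norms $\|\cdot\|_g$ and $\|\cdot\|_{1/g}$ are dual to each other, and the second assertion follows.
\end{proof}

The form $q_+$ becomes local once variables are introduced at the inner nodes.

\begin{theorem}
\label{model}
Assume \eqref{weights}. In $O(N)$ operations one can attach at most $C$ real variables to each node, with a single variable $z_\lambda$ at each leaf, and construct $O(N)$ real linear forms $\ell_i(y)$ in the vector $y$ of all variables, such that the following hold with $K=CL^{4m+2d+2}\ge1$.
\begin{itemize}
\item[(i)] Each form is attached to a node and involves only the variables of that node and its children. At most $CL^d$ forms are attached to one node, and their coefficients have modulus at most $n^C$.
\item[(ii)] For every $y$, with leaf part $z$, we have $\|E^*z\|_g^2\le\sum_i\ell_i(y)^2$.
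\item[(iii)] For every $u\in\R^\G$ there is $y$ with leaf part $Eu$ such that $\|y\|_\infty\le\|u\|_2$ and $\sum_i\ell_i(y)^2\le K\|u\|_g^2$.
\end{itemize}
\end{theorem}
\begin{proof}
The space $V_l$ is the orthogonal sum, over the nodes $Q$ at level $l$, of the spaces $V_Q$ spanned by the functions $e_sp$, $p\in\mathcal P$, on the leaves below $Q$. Each $V_Q$ has dimension at most $Jm^d$, and we choose an orthonormal basis in it. We take a real vector $y_0=z$ and vectors $y_l\in V_l$ for $1\le l\le L$. The variables of an inner node $Q$ are the real and imaginary parts of the coordinates of $y_l$ in $V_Q$. Put $y_{L+1}=0$, $\bar\omega=\max\omega_{s,l}$ and $\Lambda=4L(L+1)\bar\omega$, and define
\begin{equation*}
S_1=\sum_{l,s}\omega_{s,l}\|P_{s,l}(y_l-y_{l+1})\|^2,\qquad
S_2=\sum_{l<L}\|y_{l+1}-\Pi_{l+1}y_l\|^2 .
\end{equation*}
The forms $\ell_i$ are obtained by writing $2K_0(S_1+\Lambda S_2)$ as a sum of squares in these coordinates.

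The projections at level $l$ act separately below each node at that level. Thus a term of $S_1$ involves a node and its parent, and we attach it to the parent. The terms with $l=L$ are attached to the root. A term of $S_2$ involves a node and its children, and we attach it to that node. All the matrices involved are contractions, and the orthonormal coordinate at a leaf is $c_\lambda^{1/2}z_\lambda$ with $c_\lambda\le1$. This proves (i).

The Gram matrix of the functions $e_s(j)j_1^{r_1}\cdots j_d^{r_d}$, $0\le r_\nu<m$, at a node is the sum of the Gram matrices at its children. From these matrices, all bases and coefficients are found in $O(1)$ operations per node and edge.

For (iii), take $y_l=\Pi_lEu$. Then $\|y_l\|\le\|u\|_2$, $S_2=0$ and $S_1=q_+(Eu)$. Proposition \ref{energy} gives (iii) with $K=2K_0^2$.

For (ii), put $r_l=y_l-\Pi_lz$. Then $r_0=r_{L+1}=0$, and $r_{l+1}=(y_{l+1}-\Pi_{l+1}y_l)+\Pi_{l+1}r_l$ for $l<L$. Hence $\|r_l\|^2\le LS_2$, and
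\begin{equation*}
q_+(z)\le2S_1+2\bar\omega\sum_{l=0}^L\|r_l-r_{l+1}\|^2\le2(S_1+\Lambda S_2).
\end{equation*}
Now (ii) follows from Proposition \ref{energy}.
\end{proof}

\subsection{The tree iteration method}
We turn to the circulant problem
\begin{equation}
Hu+\beta(u)\ni r,\qquad u\in\R^\G.
\label{circ}
\end{equation}
Each $\beta_j$ is the subdifferential of a closed convex function, so \eqref{circ} has a unique solution $u^*$. The case $r=0$ is trivial. Otherwise we rescale $u$, $r$ and the graphs $\beta_j$ so that $\|r\|_2=1$.

For $\eta>0$ let $\beta_j^\eta=(I-(I+\eta\beta_j)^{-1})/\eta$ be the Yosida approximation \cite{Bre}. It is nondecreasing and Lipschitz with constant $1/\eta$. It vanishes at $0$, and $\beta_j^\eta(t)\in\beta_j(t-\eta\beta_j^\eta(t))$. Let $N_1=O(N)$ be the total number of leaves and forms in Theorem \ref{model}.

\medskip
\noindent\textbf{Algorithm 1 The tree iteration method.}\\
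{\it Given $0<\varepsilon\le1/2$, put $\eta=\varepsilon^2/(4\Gamma^5)$, $\zeta=\varepsilon^2/(64K\Gamma)$, $\delta=(\zeta\eta/N_1)^{1/2}$ and $u^{(0)}=0$. Perform $\lceil2K\ln(8\Gamma^2/\varepsilon^2)\rceil$ steps of the following scheme.
\begin{itemize}
\item[(a)] Define $\psi_j$ by $\psi_j(0)=0$ and $\psi_j'(t)=(Hu^{(k)}-r)_j+\beta_j^\eta(u^{(k)}_j+t)$, and consider
\begin{equation*}
F(y)=\sum_i\tfrac12\ell_i(y)^2+\sum_\lambda c_\lambda\psi_{j_\lambda}(z_\lambda).
\end{equation*}
Form $\tilde F$ by applying Lemma \ref{pl} to each of the scalar functions $t^2/2$ and $c_\lambda\psi_{j_\lambda}(t)$.
\item[(b)] Find a point $y$ of the cube $\|y\|_\infty\le2\Gamma$ at which $\tilde F$ is within $\zeta$ of its minimum on the cube.
\item[(c)] Set $u^{(k+1)}=u^{(k)}+E^*z$, where $z$ is the leaf part of $y$.
\end{itemize}}

\begin{theorem}
\label{inner}
Assume \eqref{weights}. Algorithm 1 returns $u$ with $\|u-u^*\|_2\le\varepsilon\|r\|_2$. It can be carried out in an expected number $O(N\log^C(n/\varepsilon))$ of operations.
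\end{theorem}
\begin{proof}
Let $u^\eta$ solve $Hu+\beta^\eta(u)=r$. By monotonicity, $\|u^*\|_2\le\Gamma$ and $\|u^\eta\|_2\le\Gamma$. Put $p^*=r-Hu^*$ and $p=r-Hu^\eta$, so that $\|p^*\|_2\le2\Gamma^2$. Since $p\in\beta(u^\eta-\eta p)$, we have $(p-p^*)^T(u^\eta-\eta p-u^*)\ge0$. Therefore
\begin{equation*}
\|u^\eta-u^*\|_g^2\le\eta(p^*-p)^Tp\le\eta\|p^*\|_2^2/4\le\eta\Gamma^4,
\end{equation*}
and $\|u^\eta-u^*\|_2\le\varepsilon/2$.

The vector $u^\eta$ minimizes
\begin{equation*}
\mathcal J(u)=\tfrac12\|u\|_g^2-r^Tu+\sum_j\int_0^{u_j}\beta_j^\eta(t)\,dt .
\end{equation*}
Put $\epsilon_k=\mathcal J(u^{(k)})-\mathcal J(u^\eta)$. The integrals are nonnegative, so $\epsilon_0\le\Gamma/2$. Strong convexity gives $\|u^{(k)}-u^\eta\|_2^2\le2\Gamma\epsilon_k$. For every $v$,
\begin{equation*}
\mathcal J(u^{(k)}+v)-\mathcal J(u^{(k)})=\tfrac12\|v\|_g^2+\sum_j\psi_j(v_j).
\end{equation*}
Since $E^*$ takes convex combinations, Jensen's inequality and Theorem \ref{model}(ii) show that the point $y$ found in step (b) satisfies
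\begin{equation}
\epsilon_{k+1}-\epsilon_k\le F(y)\le\tilde F(y).
\label{descent}
\end{equation}

Suppose that $\epsilon_k\le\Gamma$. Then $v=u^\eta-u^{(k)}$ has $\|v\|_2\le2\Gamma$. The vector $y'$ given for $v$ by Theorem \ref{model}(iii) thus lies in the cube. By convexity, $\psi_j(v_j/K)\le\psi_j(v_j)/K$, and hence
\begin{equation*}
F(y'/K)\le\frac1{2K}\|v\|_g^2+\frac1K\sum_j\psi_j(v_j)=-\frac{\epsilon_k}K .
\end{equation*}
Lemma \ref{pl} gives $\tilde F(y'/(2K))\le-\epsilon_k/(2K)+\zeta$. Together with \eqref{descent}, this yields
\begin{equation*}
\epsilon_{k+1}\le\Big(1-\frac1{2K}\Big)\epsilon_k+2\zeta .
\end{equation*}
By induction, $\epsilon_k\le e^{-k/(2K)}\Gamma/2+4K\zeta\le\Gamma$ for all $k$. After the last step, $\epsilon_k\le\varepsilon^2/(8\Gamma)$ and $\|u^{(k)}-u^\eta\|_2\le\varepsilon/2$. This proves the error bound.

It remains to implement step (b). On the cube, each of the $N_1$ terms of $\tilde F$ is the maximum of $O(\log(n/\varepsilon))$ affine functions of $y$. These are computed from one product with $H$ and $O(N\log(n/\varepsilon))$ resolvent evaluations. Since $\|u^{(k)}\|_2\le3\Gamma$, their moduli on the cube are at most some $W$ with $1\le W\le(n/\varepsilon)^C$.

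For each term introduce a variable $t\in[-W,3W]$. For each of its affine functions $\varphi$ introduce a slack variable $\sigma\in[0,4W]$ and the equation $t-\varphi(y)-\sigma=0$. Minimize the sum of the variables $t$. This linear program has the same minimum as $\tilde F$, and its objective is at least $\tilde F(y)$ at every feasible point. The slack variables give full row rank. The choice $y=0$, $t=2W$ gives a feasible point at distance at least $1$ from all bounds.

Attach each equation to the node of its term, where the term $c_\lambda\psi_{j_\lambda}$ belongs to $\lambda$. Let the bag of a node $Q$ consist of the equations attached to $Q$ or to its parent. By Theorem \ref{model}(i), all equations containing a given variable lie in one bag. The bags containing a given equation are those of one node and its children, and these are connected. We thus have a tree decomposition of width $O(L^d\log(n/\varepsilon))$ for a program with $O(N\log(n/\varepsilon))$ variables. By Proposition \ref{dly}, step (b) has expected cost $O(N\log^C(n/\varepsilon))$. The number of steps is $O(K\log(n/\varepsilon))$, which completes the proof.
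\end{proof}

\subsection{The implicit circulant splitting iteration method}
Let $\Omega\subset\G$, and let $H_\Omega$ be the principal submatrix of $H$ indexed by $\Omega$. Suppose that $M\in\R^{\Omega\times\Omega}$ satisfies, with known $\gamma>0$ and $\kappa\ge1$,
\begin{equation}
x^TMx\ge\gamma\|x\|_g^2,\qquad|y^TMx|\le\kappa\gamma\|x\|_g\|y\|_g\qquad(x,y\in\R^\Omega).
\label{sector}
\end{equation}
We split off a multiple of $H_\Omega$. In contrast to the CSCS-based methods, the nonlinearity stays on the implicit side.

\medskip
\noindent\textbf{Algorithm 2 The implicit circulant splitting iteration method.}\\
{\it Set $x^{(0)}=0$. For $k=0,1,2,\dots$, compute $x^{(k+1)}$ by solving
\begin{equation}
\kappa^2\gamma H_\Omega x+\beta(x)\ni(\kappa^2\gamma H_\Omega-M)x^{(k)}+b
\label{outer}
\end{equation}
approximately. To do so, divide by $\kappa^2\gamma$, put $\beta_j=\{0\}\times\R$ for $j\notin\Omega$, apply Algorithm 1, and restrict its output to $\Omega$.}

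\begin{theorem}
\label{main}
Assume \eqref{weights} and \eqref{sector}, and let the $\beta_j$ be maximal monotone graphs with $0\in\beta_j(0)$. Then \eqref{inc} has a unique solution $x^*$. For $0<\varepsilon\le1/2$, Algorithm 2 finds $x$ with
\begin{equation*}
\|x-x^*\|_2\le\varepsilon\|b\|_2/\gamma .
\end{equation*}
It uses $O(\kappa^2\log(n/\varepsilon))$ products with $M$ and an expected number $O(\kappa^2N\log^C(\kappa n/\varepsilon))$ of other operations.
\end{theorem}
\begin{proof}
Dividing \eqref{inc} by $\gamma$, we may assume that $\gamma=1$. By \eqref{sector}, $\|H_\Omega^{-1}Mx\|_g\le\kappa\|x\|_g$, so
\begin{equation*}
\|x-\kappa^{-2}H_\Omega^{-1}Mx\|_g^2\le(1-2\kappa^{-2}+\kappa^{-2})\|x\|_g^2 .
\end{equation*}
The map $(I+\kappa^{-2}H_\Omega^{-1}\beta)^{-1}$ is nonexpansive in $\|\cdot\|_g$, because $\beta$ is monotone. An exact step \eqref{outer} is therefore a contraction with factor at most $\varrho=1-1/(2\kappa^2)$. Its fixed points are the solutions of \eqref{inc}, which proves existence and uniqueness. From $\|x^*\|_g^2\le b^Tx^*$ we get $\|x^*\|_g\le\Gamma^{1/2}\|b\|_2$.

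Solve each step with Euclidean error at most $e=\varepsilon\|b\|_2/(4\kappa^2\Gamma)$. Restriction to $\Omega$ does not increase this error. Then $\|x^{(k)}-x^*\|_g\le\varrho^k\|x^*\|_g+2\kappa^2\Gamma^{1/2}e$, and so
\begin{equation*}
\|x^{(k)}-x^*\|_2\le(\varrho^k\Gamma+\varepsilon/2)\|b\|_2 .
\end{equation*}
Hence $\lceil2\kappa^2\ln(2\Gamma/\varepsilon)\rceil$ steps suffice. Since $\|x^{(k)}\|_2\le3\Gamma\|b\|_2$ and $\|M\|_2\le\kappa\Gamma$, the right-hand sides passed to Algorithm 1 have norm at most $n^C\|b\|_2$. It is enough to apply Theorem \ref{inner} with accuracy $\varepsilon/(\kappa n)^C$.
\end{proof}

\begin{corollary}
\label{cor}
Assume \eqref{weights} and \eqref{integ}, and let $G(\theta)=\prod_sw_s(|\theta-\theta_s|)$. Let $\Omega\subset\{1,\dots,n_0\}^d$, and let $M=T_\Omega(f)$ be a real Toeplitz matrix, given by its coefficients, with
\begin{equation}
\operatorname{Re}f\ge\gamma G,\qquad|f|\le\kappa\gamma G\qquad\text{almost everywhere}.
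\label{symbol}
\end{equation}
Then the AVE \eqref{ave} with $A=I+M$ and the LCP \eqref{lcp} are uniquely solvable for every real $b$. For $0<\varepsilon\le1/2$, each can be solved with Euclidean error at most $\varepsilon\|b\|_2/\gamma$ in an expected number
\begin{equation*}
O\big(\kappa^2n_0^d\log^C(\kappa n_0/\varepsilon)\big)
\end{equation*}
of operations.
\end{corollary}
\begin{proof}
Choose $n=2^L$ with $4n_0\le n<8n_0$. For real $u,v$ with Fourier sums $U,V$ as in Lemma \ref{toep}, we have $v^TMu=\int fU\bar V\,d\theta$. By that lemma and the Cauchy--Schwarz inequality, \eqref{sector} holds with $\gamma/C$ and $C^2\kappa$ in place of $\gamma$ and $\kappa$. A product with $M$ costs $O(N\log N)$ operations by FFT, and the resolvents of both nonlinearities are explicit. Now apply Theorem \ref{main} with accuracy $\varepsilon/C$.
\end{proof}

\noindent\textbf{Remark.} The same proof applies to $Ax-B|x|=b$ with real diagonal $B$ and $|B_{jj}|\le1$. After a translation it applies to two-sided bounds on $x$. Any nonnegative diagonal matrix may also be added to $M$, since it can be absorbed into $\beta$.

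\section{Examples}
\label{sec4}
We verify the hypotheses for three families of problems. In each case $J=1$ and $\theta_1=0$.

\medskip
\noindent\textbf{Example 1.} The fractional diffusion AVE of \cite{GHL} has
\begin{equation*}
A=I-\tau h^{-\alpha}(d_+G_\alpha+d_-G_\alpha^T),\qquad1<\alpha<2 .
\end{equation*}
Here $G_\alpha$ is the shifted Gr\"unwald matrix, $h$ and $\tau$ are the step sizes, $d_\pm\ge0$ and $d_++d_->0$. The symbol of $A-I$ is $\tau h^{-\alpha}(d_+\varphi(-\theta)+d_-\varphi(\theta))$, where $\varphi(-\theta)=\overline{\varphi(\theta)}$ and
\begin{equation*}
\varphi(\theta)=-e^{-\iota\theta}(1-e^{\iota\theta})^\alpha=\big(2\sin(\theta/2)\big)^\alpha e^{\iota(\pi-\theta)(1-\alpha/2)},\qquad0<\theta\le\pi .
\end{equation*}
Thus \eqref{symbol} holds with $G=|\theta|^\alpha$ and $\kappa=(\pi/2)^\alpha/|\cos(\pi\alpha/2)|$. This $\kappa$ does not depend on $h$, $\tau$ or $d_\pm$. For real data, each time step is therefore solved in nearly linear time, however close $\|A^{-1}\|_2$ is to $1$.

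\medskip
\noindent\textbf{Example 2.} For any $d$ and any $\alpha>0$, the symbol
\begin{equation*}
f(\theta)=\Big(\sum_{\nu=1}^d4\sin^2(\theta_\nu/2)\Big)^{\alpha/2},
\end{equation*}
in which $\theta_\nu$ denotes a coordinate of $\theta$, is comparable with $|\theta|^\alpha$. The LCP with matrix $T_\Omega(f)$ is the finite difference obstacle problem for $(-\Delta)^{\alpha/2}$ with zero exterior values. An arbitrary obstacle is absorbed into $b$. Corollary \ref{cor} solves this problem in time nearly linear in the size of a cube containing $\Omega$, with no regularity assumption on $\Omega$ or on the obstacle.

The case $d=2$, $\alpha=4$ is the clamped plate with the $13$-point stencil. Let $\Delta_0$ be the grid Laplacian. By Theorem \ref{main} and Lemma \ref{toep}, the same bound holds for the non-Toeplitz energy $\sum_jk_j|\Delta_0u(j)|^2$, for any stiffnesses $k_j$ between two positive constants.

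For $\alpha=4$ and $\Omega=\{1,\dots,n_0\}^d$, no symmetric M-matrix is a good preconditioner. The energy of such a matrix does not increase when $u$ is replaced by $|u|$. Take $u(j)=n_0^{-1}(j_1-\lfloor n_0/2\rfloor)\sigma(j/n_0)$, where $\sigma\ge0$ is smooth, supported in $(0,1)^d$ and positive at the centre. Then $\|\Delta_0u\|_2^2=O(n_0^{d-4})$, whereas the kink makes $\|\Delta_0|u|\|_2^2$ at least a constant multiple of $n_0^{d-3}$ for large $n_0$. The relative condition number therefore grows at least linearly in $n_0$.

\medskip
\noindent\textbf{Example 3.} Frictionless contact with an elastic half-space gives an LCP for the kernel $1/\|\xi-\xi'\|_2$ in the plane. The Galerkin matrix for piecewise constant functions on a square grid is a dense two-level Toeplitz matrix with positive entries. Its symbol is a constant multiple of
\begin{equation*}
\sum_{k\in\Z^2}\frac1{\|\theta+2\pi k\|_2}\prod_{\nu=1}^2\frac{4\sin^2(\theta_\nu/2)}{(\theta_\nu+2\pi k_\nu)^2},\qquad\theta\in[-\pi,\pi]^2 .
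\end{equation*}
The products sum to $1$, and the one with $k=0$ is at least $(2/\pi)^4$. The symbol is thus comparable with $|\theta|^{-1}$, and Corollary \ref{cor} applies with $a=a_0=1$.

\section{Conclusions}
\label{sec5}
Real Toeplitz AVEs and LCPs whose symbols satisfy \eqref{symbol} can be solved in every fixed dimension at the cost of one FFT, up to polylogarithmic factors, when $\kappa$ is bounded. The reason is Theorem \ref{model}: the circulant energies \eqref{gdef} have tree models that respect componentwise convex constraints.

The bound is asymptotic and counts exact real operations. The power of the logarithm grows with $d$ and $a$, and we have not implemented the method. Randomness enters only through Proposition \ref{dly}, so any better solver for the tree problem would improve the result directly.

Condition \eqref{symbol} implies the hypothesis $\|A^{-1}\|_2<1$ of \cite{GHL}, but it is more restrictive. Complex matrices, symbols that leave every sector, zeros with different orders in different directions, and symbols that vanish on curves are not covered.

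\begin{thebibliography}{99}
\bibitem{Alp} B.~K. Alpert, A class of bases in $L^2$ for the sparse representation of integral operators, SIAM J. Math. Anal. 24 (1993), 246--262.
\bibitem{Bad} L. Badea, Convergence rate of a Schwarz multilevel method for the constrained minimization of nonquadratic functionals, SIAM J. Numer. Anal. 44 (2006), 449--477.
\bibitem{Bre} H. Brezis, Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.
\bibitem{CPW} L. Chen, R. Peng and D. Wang, $\ell_2$-norm flow diffusion in near-linear time, Proc. FOCS 2021; arXiv:2105.14629.
\bibitem{DGL} S. Dong, G. Goranci, L. Li, S. Sachdeva and G. Ye, Fast algorithms for separable linear programs, Proc. SODA 2024.
\bibitem{DLY} S. Dong, Y.~T. Lee and G. Ye, A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path, Proc. STOC 2021; arXiv:2011.05365.
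\bibitem{GHL} X.-M. Gu, T.-Z. Huang, H.-B. Li, S.-F. Wang and L. Li, Two CSCS-based iteration methods for solving absolute value equations, J. Appl. Anal. Comput. 7 (2017), 1336--1356; arXiv:1404.1678.
\bibitem{HMH} M. Hlad\'ik, H. Moosaei, F. Hashemi, S. Ketabchi and P.~M. Pardalos, An overview of absolute value equations: from theory to solution methods and challenges, arXiv:2404.06319.
\bibitem{Kor} R. Kornhuber, Monotone multigrid methods for elliptic variational inequalities I, Numer. Math. 69 (1994), 167--184.
\bibitem{LS} J.-L. Lions and G. Stampacchia, Variational inequalities, Comm. Pure Appl. Math. 20 (1967), 493--519.
\bibitem{MM} O.~L. Mangasarian and R.~R. Meyer, Absolute value equations, Linear Algebra Appl. 419 (2006), 359--367.
\bibitem{MB} J.~M. Melenk and I. Babu\v{s}ka, The partition of unity finite element method: basic theory and applications, Comput. Methods Appl. Mech. Engrg. 139 (1996), 289--314.
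\bibitem{Nep} S.~V. Nepomnyaschikh, Mesh theorems on traces, normalizations of function traces and their inversion, Soviet J. Numer. Anal. Math. Modelling 6 (1991), 223--242.
\bibitem{Tai} X.-C. Tai, Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities, Numer. Math. 93 (2003), 755--786.
\bibitem{Vla} A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, arXiv:2504.20619.
\bibitem{WL} M. Wu and C. Li, Modulus-based circulant and skew-circulant splitting iteration method for the linear complementarity problem with a Toeplitz matrix, Electron. Trans. Numer. Anal. 55 (2022), 391--400.
\end{thebibliography}

\end{document}
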